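# The statistical price of sharp bounds on the cost of STEM in an extended Roy model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henry, Méango and Mourifié bound the non pecuniary cost of a sector in a perfect foresight extended Roy model with a stochastically monotone instrument. Their closed form lower bound can be tightened by an iteration whose limit is sharp. We determine, up to constant factors, the minimax risk of estimating the mean cost implied by each iterate. We assume that the model holds, that earnings are bounded, and that densities are bounded away from zero and infinity. With a $p$-dimensional continuous instrument and conditional densities in a large enough Hölder ball of order $s$, the rate is $(\log n/n)^{s/(2s+p)}$ for the closed form bound and $n^{-s/(2s+p+1)}$ for the sharp bound. With a scalar instrument taking $K$ values of comparable probability, uniformly consistent estimation of the first is possible if and only if $K\log K=o(n)$, and of the second if and only if $K^2=o(n)$. Plug-in estimators attain all these rates. The lower bound rests on a recursive construction of data generating processes that loses no logarithmic factor.

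**Keywords:** Roy model, partial identification, stochastic monotonicity, sharp bounds, minimax lower bounds, women in STEM.

## Introduction

Women are under represented in STEM majors, and Mourifié, Henry and Méango (2020) find that earnings maximization alone cannot explain the choices of women graduates in Germany. Henry, Méango and Mourifié (2024), hereafter HMM, measure the missing factor as a non pecuniary cost of STEM. The cost is partially identified once an instrument, such as the share of women on the STEM faculty, is assumed to move utilities in one direction only. For individuals with perfect foresight, HMM obtain a closed form lower bound on the cost, and an iteration that tightens it to the sharp bound. They base inference on the closed form bound and leave inference on the iterated bounds open.

We ask how much of this tightening can be learned from a sample of size $n$. Let $\theta_k$ be the population mean of the cost implied by the $k$-th iterate, so that $\theta_0$ is the closed form bound and $\theta_\infty$ the sharp one. We consider correctly specified models with bounded earnings and densities bounded away from zero and infinity. The instrument has $p$ components. Either it is supported on a grid of $K^p$ points of comparable probability, or it is continuous and the conditional densities lie in a large enough Hölder ball of order $s$. The minimax absolute errors have the following orders, capped at one.

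| Bound | Instrument on a grid | Continuous instrument |
|---|---|---|
| Closed form, $\theta_0$ | $(K^p\log K/n)^{1/2}$ | $(\log n/n)^{s/(2s+p)}$ |
| Sharp, $\theta_\infty$ | $(K^{p+1}/n)^{1/2}$ | $n^{-s/(2s+p+1)}$ |

Sharpness therefore costs one more dimension of nonparametric estimation. Theorems 1 and 2 give the rate for every intermediate $k$, with constants that do not depend on $k$. Corollary 1 shows that the rate for $\theta_\infty$ also limits every uniformly valid lower confidence bound on the true mean cost. Theorem 3 gives the other side of the trade-off: with a continuous instrument, the worst case gap $\theta_\infty-\theta_k$ has order $(k+1)^{-\min\{s,2\}}$.

The main step is the lower bound. Each iterate maximizes an integral along monotone paths in the space of earnings and instrument values. We perturb the probability of choosing STEM along stripes. One orientation of the stripes lets a monotone path collect the perturbation, and the other does not. With a random phase, the two orientations look the same at any single location. We nest this pattern within itself. Each level of nesting roughly squares the statistical distance between the two hypotheses, while the total loss of separation in $\theta_k$ stays bounded.

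### Related Literature

Monotone instruments were introduced by Manski and Pepper (2000). Chernozhukov, Lee and Rosen (2013) develop inference on intersection bounds, and the rate we find for $\theta_0$ is the familiar one from conditional moment inequalities, as in Chetverikov (2018). The recursion we study is that of HMM. Writing it as a maximum over paths is a standard step for recursions of this kind; see Glynn and Whitt (1991) for queues in series. Our contribution concerns the sampling problem, for which we know of no earlier minimax rates.

Other work documents different difficulties with sharp bounds. Hirano and Porter (2012) rule out regular estimation of non differentiable functionals. Voronin (2025) shows that the value of an estimated linear program has no uniformly consistent estimator without further restrictions. Boushehrian et al. (2026) show that sharp bounds in discrete instrumental variable models require exponentially many linear expressions. Here the bound is a stable function of the densities, and the question is the rate at which it can be learned.

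We borrow the idea of priors with matching moments from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For the $L_1$ norm that they study, the best estimator improves on the plug-in rate by a logarithmic factor. Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018) show that a single hidden path in a Gaussian lattice can be detected even when the signal per site tends to zero slowly. Both findings might suggest a logarithmic gain over the plug-in estimator of $\theta_\infty$. We show that there is none, by placing paths under both hypotheses and matching one moment at every scale.

### Outline

Section 1 sets out the model and the iterated bounds. Section 2 states the rates, and Section 3 constructs the least favorable data generating processes. Section 4 discusses the scope of the results. The appendix contains all proofs.

## 1. Extended Roy model and iterated bounds

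### 1.1. Model

Observed earnings are $Y=Y_1D+Y_0(1-D)\in[0,1]$, where $D=1$ denotes STEM. The instrument $Z$ has support $\mathcal Z\subseteq[0,1]^p$, ordered componentwise. An individual compares $Y_0$ with $Y_1-C(Y_1,Z)$ and chooses the sector with the larger value. That value, $Y-DC(Y,Z)$, is assumed to be stochastically non decreasing in $Z$. Write $\pi$ for the distribution of $(Y,D,Z)$, and set
$$F_d(y|z):=\mathbb P(Y\le y,D=d\,|\,Z=z),\qquad F:=F_0+F_1 .$$

**Definition 1 (Admissible costs).** A measurable function $C\ge0$ is admissible for $\pi$ if $y\mapsto y-C(y,z)$ is an increasing bijection of $[0,1]$ for every $z$, and
$$H^C(y|z):=\mathbb P(Y-DC(Y,Z)\le y\,|\,Z=z)$$
is non increasing in $z$ for every $y$.

An admissible cost rationalizes the data in the sense of Theorem 2 of HMM. It suffices to set $Y_0=Y-DC(Y,Z)$ and to let $Y_1$ solve $Y_1-C(Y_1,Z)=Y_0$. Fix a constant $B\ge8$.

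**Assumption 1 (Regularity).** Each $F_d(\cdot|z)$ has a density $f_d(\cdot|z)$ on $[0,1]$ with values in $[1/B,B]$, and $\pi$ has an admissible cost.

For an integer $K\ge2$, cut $[0,1]^p$ into $K^p$ equal cubes, which we call *cells*. For $s>0$, the norm $\|\cdot\|_{C^s}$ is the largest of the sup norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$.

**Definition 2 (Data generating processes).** Among distributions that satisfy Assumption 1:

1. $\Pi_K$ consists of those for which $\mathcal Z$ is the set of cell centers and $K^p\,\mathbb P(Z=z)\in[1/B,B]$ for all $z\in\mathcal Z$.
2. $\Pi^s$ consists of those for which $Z$ has a density on $[0,1]^p$ with values in $[1/B,B]$, and $\|f_d(y|\cdot)\|_{C^s}\le A$ for all $y$ and $d$.

Throughout, the radius $A$ is fixed and at least $2A_1$, where $A_1=A_1(s,p)$ is the constant of Proposition 2. The class $\Pi^s$ imposes no smoothness in earnings.

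### 1.2. Iterated bounds

Set $H_{-1}:=F$ and, for $k\ge0$,
$$H_k(y|z):=F_0(y|z)+\sup_{y'\le y,\ z'\ge z}\{H_{k-1}(y'|z')-F_0(y'|z)\}.\tag{1.1}$$
The sequence is non decreasing, and we call its limit $H_\infty$. For $0\le k\le\infty$, define
$$\underline C^{(k)}(y,z):=y-\sup\{t\in[0,1]:H_k(t|z)-F_0(t|z)\le F_1(y|z)\},$$
$$\theta_k:=\mathbb E[D\,\underline C^{(k)}(Y,Z)].$$
The function $\underline C^{(0)}$ is the closed form lower bound in Corollary 2 of HMM, and the $\underline C^{(k)}$ are the iterates in their Proposition 2. (Their display of the iteration subtracts $F$, whereas their proof subtracts $F_0$. We follow the proof.) Dividing $\theta_k$ by $\mathbb P(D=1)$ gives a bound on the mean cost among STEM graduates.

A *$k$-path* to $(y,z)$ consists of numbers $0\le y_0\le\dots\le y_{k+1}=y$ and points $z_0\ge\dots\ge z_{k+1}=z$ of $\mathcal Z$. Its value is
$$V:=F(y_0|z_0)+\sum_{i=1}^{k+1}\{F_0(y_i|z_i)-F_0(y_{i-1}|z_i)\}.\tag{1.2}$$
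An $\infty$-path is a $k$-path for some finite $k$. A *schedule* is a non increasing step function $\gamma:[0,1]\to\mathcal Z$. A $k$-path defines a schedule with at most $k+2$ values, equal to $z_0$ up to $y_0$, to $z_i$ on $(y_{i-1},y_i]$, and to $z$ beyond $y$.

**Lemma 1 (Representation).** *Let $\pi$ belong to $\Pi_K$ or $\Pi^s$, and let $0\le k\le\infty$. Then $H_k(y|z)$ is the supremum of the values of $k$-paths to $(y,z)$, and*
$$\theta_k=\mathbb E\int_0^1\{H_k(y|Z)-F(y|Z)\}\,dy.\tag{1.3}$$
*Moreover, $\theta_\infty$ is the infimum of $\mathbb E[DC(Y,Z)]$ over admissible costs.*

HMM also allow costs for which $y\mapsto y-C(y,z)$ is not onto. The proof that $\mathbb E[DC(Y,Z)]\ge\theta_\infty$ covers those costs too, so $\theta_\infty$ is sharp under either convention.

## 2. Minimax rates

### 2.1. Rates for every iterate

Given $n$ independent observations, the minimax risk over a class $\Pi$ is
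$$\mathcal R_n(k,\Pi):=\inf_{\hat\theta}\ \sup_{\pi\in\Pi}\ \mathbb E_\pi|\hat\theta-\theta_k(\pi)|.$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $(p,B)$ for $\Pi_K$ and on $(s,p,A,B)$ for $\Pi^s$. They never depend on $n$, $K$ or $k$. Put
$$\kappa:=\min\{k+1,K\},\qquad r:=\left(\frac{K^p\,\kappa\log(eK/\kappa)}{n}\right)^{1/2}.\tag{2.1}$$

**Theorem 1 (Instrument on a grid).** *For all $n\ge1$, $K\ge2$ and $0\le k\le\infty$,*
$$\mathcal R_n(k,\Pi_K)\asymp\min\{1,r\}.$$

With a scalar instrument and $K\asymp\sqrt n$, the closed form bound can be estimated with error of order $n^{-1/4}\sqrt{\log n}$, while the sharp bound has no uniformly consistent estimator.

**Theorem 2 (Continuous instrument).** *Let $n_*:=n^{1/(2s+p+1)}$ and $\kappa_n:=\min\{k+1,n_*\}$. For all $n\ge1$ and $0\le k\le\infty$,*
$$\mathcal R_n(k,\Pi^s)\asymp\left(\frac{\kappa_n\log(en_*/\kappa_n)}{n}\right)^{s/(2s+p)}.$$
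*In particular, $\mathcal R_n(\infty,\Pi^s)\asymp n^{-s/(2s+p+1)}$. The lower bound continues to hold if $Z$ is known to be uniform and each $f_d$ has $C^s$ norm at most $A$ jointly in $(y,z)$.*

Up to the logarithm, $k$ iterations divide the effective sample size by $k$, until $k$ reaches $n_*$. Beyond that point the rate no longer deteriorates.

The same limit applies to an analyst who only wants a valid confidence bound on the true cost.

**Corollary 1 (Confidence bounds).** *Let $\Pi$ be $\Pi_K$ or $\Pi^s$, let $\rho:=\mathcal R_n(\infty,\Pi)$, and fix $\alpha,\eta\in(0,1)$. Suppose that a statistic $T$ satisfies*
$$\mathbb P_\pi\big(T\le\mathbb E_\pi[DC(Y,Z)]\big)\ge1-\alpha$$
*for every $\pi\in\Pi$ and every admissible $C$. Then, for some $\pi\in\Pi$,*
$$\mathbb P_\pi\big(T\le\theta_\infty(\pi)-c\rho\big)\ge1-\alpha-\eta .$$
*The constant $c>0$ depends only on $\eta$ and on the parameters allowed in $\asymp$.*

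### 2.2. An estimator that attains the rates

Let $\phi\equiv1$ for $\Pi_K$. For $\Pi^s$, choose $K$, and on the cell with center $z_Q$ let $\phi(z)$ be the vector of monomials of degree less than $s$ in $K(z-z_Q)$. Estimate $F_d(y|\cdot)$ in each cell by least squares regression of $1\{Y_i\le y,D_i=d\}$ on $\phi(Z_i)$. Use zero if the design is singular. Substitute these estimates in (1.2), take the supremum over $k$-paths, and truncate to $[0,1]$. Call the result $\hat H_k$, and set
$$\hat\theta_k:=\frac1n\sum_{i=1}^n\left\{\int_0^1\hat H_k(y|Z_i)\,dy-(1-Y_i)\right\}.$$

**Proposition 1 (Upper bound).** *Both $\mathbb E\sup_{y,z}|\hat H_k-H_k|$ and $\mathbb E|\hat\theta_k-\theta_k|$ are $\lesssim\min\{1,r\}$ uniformly on $\Pi_K$, and $\lesssim r+K^{-s}$ uniformly on $\Pi^s$.*

By Markov's inequality, with a suitable $K$ in the continuous case, subtracting a constant multiple of $\rho/\alpha$ from $\hat\theta_\infty$ gives a statistic with the coverage required in Corollary 1. The order $\rho$ in that corollary is therefore attained.

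### 2.3. Identifying power of the iteration

The next result measures what is lost by stopping the iteration early.

**Theorem 3 (Distance to the sharp bound).** *For all finite $k\ge0$,*
$$\sup_{\pi\in\Pi^s}\{\theta_\infty(\pi)-\theta_k(\pi)\}\asymp(k+1)^{-\min\{s,2\}}.$$

No fixed iterate is sharp on all of $\Pi^s$. For $s\le2$, an order of $n_*$ iterations is necessary and sufficient to bring the worst case gap down to the sampling error of the sharp bound. For example, with $s=2$ and $p=1$, the closed form bound has rate $(\log n/n)^{2/5}$, the sharp bound has rate $n^{-1/3}$, and an order of $n^{1/6}$ iterations is needed.

## 3. Least favorable data generating processes

The lower bounds in Theorems 1 and 2 and Corollary 1 follow from one construction.

**Proposition 2 (Indistinguishable priors).** *Let $\eta\in(0,1)$. There are $c_0,c_1>0$, depending only on $(p,\eta)$, with the following property. For all $n\ge1$, $K\ge2$, $0\le k\le\infty$ and $0<\epsilon\le c_0\min\{1,r\}$, there are two finitely supported priors $\mu_0,\mu_1$ on pairs $(f_0,f_1)$ such that, whether $Z$ is uniform on $[0,1]^p$ or on the cell centers:*

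1. *Every pair in either support satisfies Assumption 1. For every $s>0$, its $C^s$ norms in $(y,z)$ are at most $A_1(1+\epsilon K^s)$, where $A_1$ depends only on $(s,p)$.*
2. *The smallest value of $\theta_k$ under $\mu_1$ exceeds the largest value under $\mu_0$ by at least $c_1\epsilon$.*
3. *The two mixture distributions of the sample differ by at most $\eta$ on every event.*

We describe the construction for large $\kappa$. The case of bounded $\kappa$ is simpler and is treated in the appendix.

### 3.1. A baseline with many optimal paths

Smoothing $\max\{y/4,\min\{y,1/6\}\}$ near its two kinks gives a $C^\infty$ function $\Phi$ on $[0,1]$ with $0\le\Phi'\le1$, with $\Phi=1/6$ on $[1/4,5/8]$, and with
$$y/4\le\Phi(y)\le\Psi(y):=\min\{y,\ 1/5+y/20\}.$$
Let $\beta:[0,1]^p\to[0,1]$ be $C^\infty$, equal to zero on $[0,1/2]^p$ and to one on $[3/4,1]^p$. For a continuous function $w$ with values in $[0,1]$, and $\epsilon\le1/40$, define
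$$\begin{aligned}f_0(y|z)&=\tfrac34-\tfrac12\beta(z)+\epsilon w(y,z),\\ f_1(y|z)&=\tfrac14+\beta(z)\{\tfrac14+\Phi'(y)\}-\epsilon w(y,z).\end{aligned}\tag{3.1}$$
The perturbation $w$ changes sector choices but not the distribution of $(Y,Z)$. Write $H_k^w$ for the iterates under (3.1).

Let $G_k(w)$ be the supremum of $\int_0^1w(t,\gamma(t))\,dt$ over schedules with at most $k+2$ values. For $k\ge1$, let $g_k(w)$ be the supremum of $\int_{1/4}^{1/2}w(t,\gamma(t))\,dt$ over schedules with at most $k$ values, all in $[1/4,1/2]^p$. Finally, let $R:=[1/2,5/8]\times(\mathcal Z\cap[0,1/4]^p)$.

**Lemma 2 (Baseline).** *Let $Z$ be uniform on $[0,1]^p$, or on the cell centers with $K\ge16$. Then (3.1) satisfies Assumption 1, and*
$$H_k^0\le H_k^w\le H_k^0+\epsilon G_k(w)$$
*everywhere. On $R$, we have $H_k^0(y|z)=\frac34y+\frac16$ and, for $k\ge1$, $H_k^w\ge H_k^0+\epsilon g_k(w)$. The set $R$ has measure at least $8^{-p-1}$ under $dy\,d\mathbb P_Z$.*

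### 3.2. Nested stripes

Set $m_j:=2^{j+3p+7}$ for $j\ge1$, and suppose $\kappa\ge16m_1^2$. Let $\ell$ be the largest power of two not exceeding $\min\{k,K/8\}$, and let $M:=\lfloor K/(8\ell)\rfloor\ge1$. Since $\min\{k,K/8\}\ge\kappa/8$ and $eK/\kappa\le8e(1+M)$,
$$\kappa/16\le\ell\le\kappa,\qquad\log(eK/\kappa)\le6\log(1+M).\tag{3.2}$$
Let $J\ge1$ be the largest integer with $m_1^2\cdots m_J^2\le\ell$. Write $\ell=S_1\cdots S_J$, with $S_j=m_j^2$ for $j<J$. Each $S_j$ is then a power of two in $[m_j^2,m_j^5]$.

Choose $\ell M$ consecutive cells on the main diagonal of $[1/4,1/2]^p$. List them in decreasing order and group them into $\ell$ *bands* of $M$ consecutive cells. Cut the earnings interval $(1/4,1/2]$ into $\ell$ equal *columns*.

A *block of level $0$* is the product of a column and a band. These blocks form an $\ell\times\ell$ array. Partition it successively so that a block of level $j$ is an $S_j\times S_j$ array of blocks of level $j-1$. The whole array is the only block of level $J$. Within a block of level $j$, index the sub-blocks by $(a,b)\in\{0,\dots,S_j-1\}^2$, with $a$ increasing in earnings and $b$ increasing as the instrument decreases.

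Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, $\psi(1/2)=1$ and $\int\psi\ge1/2$. The *bump* on an interval or a box is the product of copies of $\psi$, rescaled to its sides.

Each block has type $0$ or $1$. The prior $\mu_\tau$ gives type $\tau$ to the block of level $J$ and proceeds downward, with all draws independent.

- A block of level $j\ge1$ draws a phase $h$ uniformly from $\{0,\dots,m_j-1\}$. If the block has type $0$, its sub-blocks of type $1$ are those with $a\equiv h\pmod{m_j}$. If it has type $1$, they are those with $b-a\equiv h\pmod{m_j}$.
- A block of level $0$ and type $1$ draws one of its $M$ cells uniformly, and carries the bump on the product of its column and that cell. A block of level $0$ and type $0$ carries nothing.

The function $w$ is the sum of all the bumps. A schedule can follow a stripe of the second kind, but it can only cross stripes of the first kind.

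**Lemma 3 (Separation).** *Every $w$ in the support of $\mu_0$ has $G_\infty(w)\le2^{-3p-8}$. Every $w$ in the support of $\mu_1$ has $g_k(w)\ge1/16$.*

Whatever the type of a block of level $j$, each of its sub-blocks has type $1$ with probability $1/m_j$. This cancels the first order term in the difference between the two distributions of the data. To make the blocks independent given $w$, let the sample size be Poisson with mean $n$. Let $t_j$ be the $L_1$ distance between the mixture distributions of the data in a block of level $j$ under the two types.

**Lemma 4 (Contraction).** *If $S_j^2t_{j-1}\le1$, then $t_j\le S_j^4t_{j-1}^2$.*

It is therefore enough to make $t_0$ smaller than a constant that does not depend on the number of levels. This is why no logarithm is lost.

## 4. Discussion

We have determined the precision with which each iterated lower bound of HMM can be estimated. Plug-in estimation is rate optimal for all of them, and the sharp bound is as hard to estimate as a regression function at a point with one more regressor than there are instruments.

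These are worst case statements. The least favorable processes have many nearly optimal paths, and assumptions that exclude such ties may allow faster rates. The constants in the lower bound are very small, so the results give no numerical guidance for a particular sample. The confidence bound of Section 2.2 is conservative and, for a continuous instrument, requires known smoothness. We have not treated the upper bound on the cost or the model with imperfect foresight.

## Appendix. Proofs of results in the main text

Below, $c$ and $\bar c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the total variation ($L_1$) norm of a signed measure. We use the following criterion repeatedly.

> **(∗)** Suppose that $H\ge F$ is non increasing in $z$, and that $L(\cdot|z):=H(\cdot|z)-F_0(\cdot|z)$ is continuous and strictly increasing from $0$ to $F_1(1|z)$. Then $C(y,z):=y-L^{-1}(F_1(y|z)|z)$ is admissible and $H^C=H$.

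Indeed, $L^{-1}\circ F_1$ is an increasing bijection of $[0,1]$ that carries $F_1$ to $L$, and $L\ge F_1$ gives $C\ge0$.

**Proof of Lemma 1.** Substituting (1.1) into itself gives the path formula.

Let $C$ be admissible. Then $H^C\ge F$, $H^C$ is non increasing in $z$, and $H^C-F_0$ is non decreasing in $y$. Induction in (1.1) gives $F\le H_k\le H^C$. Hence $L_k:=H_k-F_0$, which is non decreasing in $y$, runs from $0$ to $F_1(1|z)$. It is also continuous, because truncating a path to $(y,z)$ at $y'<y$ lowers its value by at most $2B(y-y')$.

The map $y\mapsto y-\underline C^{(k)}(y,z)$ is thus the quantile transformation from $F_1$ to $L_k$. So $Y-D\underline C^{(k)}(Y,Z)$ has conditional distribution function $H_k$, and (1.3) follows by taking means. In the same way, $H^C\ge H_\infty$ gives $\mathbb E[DC(Y,Z)]\ge\theta_\infty$.

Finally, $H_k(y|z)\ge H_{k-1}(y|z')$ for $z'\ge z$, so $H_\infty$ is non increasing in $z$. For $t\in(0,1)$, the function $(1-t)H_\infty+tH^C$ therefore satisfies (∗). The mean of the resulting admissible cost tends to $\theta_\infty$ as $t\downarrow0$. ∎

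**Proof of Proposition 1.** All errors are at most $2$, so we may assume that $r$ is below a small constant. Put $N:=n/K^p$.

*Step 1: The design.* For a cell $Q$, let $\Sigma_Q:=N^{-1}\sum_{Z_i\in Q}\phi(Z_i)\phi(Z_i)'$. The smallest eigenvalue of $\mathbb E\Sigma_Q$ is bounded below. Let $\mathcal E$ be the event that every cell contains at most $2BN$ observations and every $\Sigma_Q$ has smallest eigenvalue at least half that lower bound. Bernstein's inequality, applied to the counts and to the entries, gives $\mathbb P(\mathcal E^c)\lesssim K^pe^{-cN}$.

The function $x\mapsto x\log(eK/x)$ increases on $[1,K]$, so $N\ge\log(eK)/r^2$. For small $r$, this gives $\mathbb P(\mathcal E^c)\lesssim r$. From now on we condition on $Z_1,\dots,Z_n$ and assume $\mathcal E$.

For $z\in Q$, the regression weights are $W_i(z)=N^{-1}\phi(z)'\Sigma_Q^{-1}\phi(Z_i)1\{Z_i\in Q\}$. By (1.2), $\sup|\hat H_k-H_k|\le T_0+T_1$, where
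$$T_d:=\sup_{\gamma,y}\left|\sum_iW_i(\gamma(Y_i))1\{Y_i\le y,D_i=d\}-\int_0^yf_d(t|\gamma(t))\,dt\right|$$
and $\gamma$ ranges over schedules with at most $k+2$ values.

The conditional mean of the sum is $\int_0^y\sum_iW_i(\gamma(t))f_d(t|Z_i)\,dt$. The weights reproduce polynomials of degree less than $s$, and $\sum_i|W_i(z)|\lesssim1$. The bias is therefore $\lesssim K^{-s}$ on $\Pi^s$, and it is zero on $\Pi_K$. By symmetrization, the expected supremum of the centered sum is at most $2\,\mathbb E X$, where
$$X:=\sup_{\gamma,y}\Big|\sum_i\sigma_iW_i(\gamma(Y_i))1\{Y_i\le y,D_i=d\}\Big|$$
and the $\sigma_i$ are independent random signs.

*Step 2: Reduction to chains of boxes.* Cut $[0,1]$ into $\kappa$ equal intervals, and call the product of an interval and a cell a box. For $Z_i\in Q$, let $v_i:=N^{-1}\Sigma_Q^{-1}\phi(Z_i)1\{D_i=d\}$, so that $|v_i|_1\lesssim1/N$. For a box $u$, set
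$$\xi_u:=\max_t\Big|\sum_{(Y_i,Z_i)\in u,\ Y_i\le t}\sigma_iv_i\Big|_1 .$$
Since $\gamma$ is monotone, each coordinate of $t\mapsto\phi(\gamma(t))1\{\gamma(t)\in Q,\ t\le y\}$ has supremum and total variation $\lesssim1$. Summation by parts gives $X\lesssim\max_\Gamma\sum_{u\in\Gamma}\xi_u$. Here $\Gamma$ ranges over the sets of boxes met by the graph of a schedule with at most $k+2$ values.

Along such a graph, the interval changes at most $\kappa-1$ times and the cell at most $\min\{k+1,pK\}\le p\kappa$ times. Hence $|\Gamma|\le\bar\kappa:=(p+1)\kappa$. Each $\Gamma$ is described by $p+1$ monotone sequences of length $\bar\kappa$ in $\{1,\dots,K\}$. The number of these sets is thus at most $\binom{K+\bar\kappa}{\bar\kappa}^{p+1}\le\exp(\bar cNr^2)$.

*Step 3: Maximal inequality.* Given the data, the $\xi_u$ are independent. Let $n_u$ be the number of observations in $u$. Lévy's inequality for each coordinate, followed by Hölder's inequality across coordinates, gives
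$$\mathbb E_\sigma e^{\lambda\xi_u}\le4\exp(\bar c\lambda^2n_u/N^2),\qquad\lambda>0.$$
The count $\sum_{u\in\Gamma}n_u$ is a sum of independent Bernoulli variables, with mean at most $\bar\kappa\cdot2BN\cdot2B/\kappa\lesssim N$. For $\lambda\le N$, it follows that
$$\mathbb E\exp\Big(\lambda\sum_{u\in\Gamma}\xi_u\Big)\le4^{\bar\kappa}\exp(\bar c\lambda^2/N).$$
Summing over $\Gamma$ and using Jensen's inequality gives $\lambda\,\mathbb EX\lesssim Nr^2+\lambda^2/N$. The choice $\lambda=Nr$ yields $\mathbb EX\lesssim r$, which proves the bound for $\hat H_k$.

By (1.3), $|\hat\theta_k-\theta_k|$ is at most $\sup|\hat H_k-H_k|$ plus the sampling error of a mean of bounded variables. The latter has expectation $\lesssim n^{-1/2}\le r$. ∎

**Proof of Lemma 2.** The densities lie in $[1/8,2]$, and
$$F(y|z)=y+\beta(z)\{\Phi(y)-y/4\}\le\tfrac34y+\Phi(y),$$
with equality when $\beta(z)=1$. The function $H(y|z)=\frac34y+\Psi(y)$ dominates $F$, runs from $0$ to $1$, and has slope at least $\frac34+\frac1{20}>f_0$. It satisfies (∗), so Assumption 1 holds.

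Since $F$ does not depend on $w$, the perturbation adds $\epsilon\int_{y_0}^yw(t,\gamma(t))\,dt$ to the value of a path. This proves the two inequalities that hold everywhere.

Let $(y,z)\in R$. When $w=0$, every path to $(y,z)$ has value at most
$$\tfrac34y_0+\Phi(y_0)+\tfrac34(y-y_0)\le\tfrac34y+\tfrac16 .$$
Equality holds for $y_0=y$ and $z_0\in[3/4,1]^p$. It also holds for a path that starts at $y_0=1/4$ with such a $z_0$, follows on $(1/4,1/2]$ any schedule allowed in $g_k(w)$, and then moves to $z$. This is a $k$-path, and the perturbation adds at least $\epsilon\int_{1/4}^{1/2}w(t,\gamma(t))\,dt$ to its value. Hence $H_k^w\ge H_k^0+\epsilon g_k(w)$ on $R$.

Finally, $\mathbb P(Z\in[0,1/4]^p)\ge8^{-p}$ under both designs, which gives the measure of $R$. ∎

**Proof of Lemma 3.** Let $\ell_j:=S_1\cdots S_j$, and note that $\sum_j1/m_j\le2^{-3p-7}$.

Suppose the top block has type $0$, and let $\gamma$ be a schedule. If $w(t,\gamma(t))>0$, the point $(t,\gamma(t))$ lies in a block of level $0$ and type $1$. So, for some $j\ge1$, it lies in a sub-block of type $1$ of a block of level $j$ and type $0$.

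The blocks of level $j$ form a square array of side $\ell/\ell_j$. Both indices are non decreasing along the graph of $\gamma$, so the graph meets at most $2\ell/\ell_j$ of them. Each has width $\ell_j/(4\ell)$ in earnings. In a block of type $0$, the sub-blocks of type $1$ project on a fraction $1/m_j$ of this width. Therefore
$$\int_0^1w(t,\gamma(t))\,dt\le\sum_{j=1}^J\frac{2\ell}{\ell_j}\cdot\frac{\ell_j}{4\ell}\cdot\frac1{m_j}\le2^{-3p-8}.$$

Now suppose the top block has type $1$. A block of level $j$ and type $1$ with phase $h$ contains the sub-blocks $(a,a+h)$ for $0\le a<S_j-m_j$, all of type $1$. By induction, there is a sequence of blocks of level $0$ and type $1$, strictly increasing in both indices, of length at least
$$\prod_{j=1}^J(S_j-m_j)\ge\ell\Big(1-\sum_j1/m_j\Big)\ge\ell/2 .$$
On the column of each of these blocks, let $\gamma$ be the center of the cell that carries its bump. Extend $\gamma$ monotonically without adding values. It has at most $\ell\le k$ values, and each bump contributes at least $1/(8\ell)$. Hence $g_k(w)\ge1/16$. ∎

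**Proof of Lemma 4.** All blocks of a given level are translates of one another, and the unperturbed densities equal $(3/4,1/4)$ on all of them. We may therefore write $P_j^\tau$ for the mixture distribution of the data in any block of level $j$ and type $\tau$.

Let $\nu:=P_{j-1}^1-P_{j-1}^0$, and let $\omega_u$ be the type of sub-block $u$. Given these types, the data in different sub-blocks are independent. Hence $P_j^\tau=\mathbb E_\tau\bigotimes_u(P_{j-1}^0+\omega_u\nu)$, where $\mathbb E_\tau$ averages over the phase. Expanding over sets $\mathcal U$ of sub-blocks,
$$P_j^1-P_j^0=\sum_{\mathcal U}\Big(\mathbb E_1\prod_{u\in\mathcal U}\omega_u-\mathbb E_0\prod_{u\in\mathcal U}\omega_u\Big)\ \nu^{\otimes\mathcal U}\otimes(P_{j-1}^0)^{\otimes\mathcal U^c}.$$
The coefficients are at most one in absolute value. They vanish when $|\mathcal U|\le1$, because $\mathbb E_0\omega_u=\mathbb E_1\omega_u=1/m_j$. With $x:=S_j^2t_{j-1}\le1$, we obtain
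$$t_j\le\sum_{i\ge2}\binom{S_j^2}{i}t_{j-1}^i\le e^x-1-x\le x^2.\qquad∎$$

**Proof of Proposition 2.**

*Step 1: Two reductions.* The distance between the two mixtures is non decreasing in the sample size, and a Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. The $L_1$ distance for sample size $n$ is therefore at most twice the distance for a Poisson sample size. Part 3 follows if the latter is at most $\eta$.

Next, let $P$ be the law of a Poisson process with intensity $nf$. Let $P_1,\dots,P_M$ have intensities $n(f+\Delta_i)$, where the $\Delta_i$ have disjoint supports and $n\int\Delta_i^2/f\le\lambda$. Under $P$, the likelihood ratios are independent, with mean one and second moment at most $e^\lambda$. Hence $\|M^{-1}\sum_iP_i-P\|^2\le(e^\lambda-1)/M$. For $\delta\le1$, we have $(1+M)^{\delta^2}\le1+\delta^2M$, so
$$\lambda\le\delta^2\log(1+M)\quad\Longrightarrow\quad\Big\|M^{-1}\sum_iP_i-P\Big\|\le\delta.\tag{A.1}$$

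*Step 2: The case $\kappa\ge16m_1^2$.* Use the priors of Section 3.2 with $c_0\le1/40$. The bumps have disjoint supports and sides at least $1/K$, so $\|w\|_{C^s}$ is at most $K^s$ times a constant depending on $(s,p)$. With Lemma 2, this gives part 1.

Let $\theta_k^0$ be the value of $\theta_k$ when $w=0$. By (1.3) and Lemmas 2 and 3,
$$\theta_k\le\theta_k^0+2^{-3p-8}\epsilon\ \text{ under }\mu_0,\qquad\theta_k\ge\theta_k^0+2^{-3p-7}\epsilon\ \text{ under }\mu_1 .$$
This gives part 2.

For part 3, the product of a column and a cell has measure $1/(4\ell K^p)$ under both designs. By (2.1) and (3.2), a single bump has
$$n\int\frac{\Delta^2}{f}\le\frac{n\epsilon^2}{4\ell K^p}\Big(\frac43+4\Big)\le128\,c_0^2\log(1+M).$$
Take $c_0\le\eta m_1^{-24}/12$. Then (A.1) gives $t_0\le\eta m_1^{-24}$. If $t_{j-1}\le\eta m_j^{-24}$, then $S_j^2t_{j-1}\le m_j^{-14}\le1$, and Lemma 4 gives
$$t_j\le\eta m_j^{-28}\le\eta(2m_j)^{-24}=\eta m_{j+1}^{-24},$$
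since $m_j\ge2^6$. By induction, $t_J\le\eta$. The data outside the top block are independent of the data inside it, and have the same law under both priors. Part 3 follows.

*Step 3: The case $\kappa<16m_1^2$.* Let $\mu_0$ be the point mass at $f_0=f_1=1/2$. There the zero cost is admissible, so $\theta_k=0$.

Under $\mu_1$, draw $Q$ uniformly among the $M:=\lfloor K/2\rfloor$ highest diagonal cells. With $\psi_Q$ the bump on $Q$, set
$$f_0=\tfrac12,\qquad f_1=\tfrac12+\epsilon\psi_Q(z)(1-2y).$$
The function $H=y+\epsilon y(1-y)$ satisfies (∗), and part 1 follows.

For $z\in\mathcal Z\cap[0,1/2]^p$, we have $F(y|z)=y$ and $H_k(y|z)\ge F(y|z_Q)=y+\epsilon y(1-y)$. Hence $\theta_k\ge2^{-p}\epsilon/6$, which gives part 2.

Finally, $n\int\Delta^2/f\le2n\epsilon^2K^{-p}\le32m_1^2c_0^2\log(eK)$. For small $c_0$, this is at most $\eta^2\log(1+M)$, and (A.1) gives part 3. ∎

**Proof of Theorem 1.** Proposition 1 gives the upper bound. For the lower bound, apply Proposition 2 with $\eta=1/2$ and $\epsilon=c_0\min\{1,r\}$. Comparing an estimator with the midpoint of the gap in part 2 defines a test. By part 3, its two error probabilities sum to at least $1/2$. Under one of the priors, the estimator therefore errs by at least $c_1\epsilon/2$ with probability at least $1/4$. ∎

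**Proof of Theorem 2.** Put $x:=n_*/\kappa_n\ge1$ and
$$K_*:=\Big(\frac{n}{\kappa_n\log(ex)}\Big)^{1/(2s+p)}=n_*\Big(\frac{x}{\log(ex)}\Big)^{1/(2s+p)}.$$
The claimed rate is $K_*^{-s}$, and $n_*\le K_*\le n_*x$. Take $K:=\lceil2K_*\rceil$.

If $k+1\le n_*$, then $\kappa=\kappa_n$ and $x\le K/\kappa\le3x^2$. Otherwise $x=1$ and $n_*\le\kappa\le K\le3n_*$. In both cases $\kappa\log(eK/\kappa)\asymp\kappa_n\log(ex)$, so that $r\asymp K^{-s}\asymp K_*^{-s}$.

Proposition 1 gives the upper bound. For the lower bound, apply Proposition 2 with $\epsilon=c_0\min\{r,K^{-s}\}$. The joint $C^s$ norms are at most $2A_1\le A$, and we conclude as in Theorem 1. ∎

**Proof of Corollary 1.** By Lemma 1, there are admissible costs whose means decrease to $\theta_\infty(\pi)$. Hence $\mathbb P_\pi(T\le\theta_\infty(\pi))\ge1-\alpha$ for every $\pi\in\Pi$.

Take the priors used in the last two proofs, with $k=\infty$ and the given $\eta$. Let $t$ be the largest value of $\theta_\infty$ under $\mu_0$. The event $\{T\le t\}$ has probability at least $1-\alpha$ under the first mixture, and so at least $1-\alpha-\eta$ under the second. It therefore has at least that probability under some $\pi$ in the support of $\mu_1$. For this $\pi$, we have $t\le\theta_\infty(\pi)-c\rho$. ∎

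**Proof of Theorem 3.**

*Upper bound.* The claim is trivial for $k\le p$. Otherwise, let $q:=\lfloor(k-1)/p\rfloor\ge1$, and take any $\infty$-path to $(y,z)$, with starting point $(y_0,z_0)$ and schedule $\gamma$. We use the standard device of rounding with a common random threshold.

Let $U$ be uniform on $[0,1)$, and let $\delta^i:=(z_0^i-z^i)/q$ for each coordinate $i$. Set $\gamma_U^i:=z^i$ if $\delta^i=0$, and otherwise
$$\gamma_U^i(t):=z^i+\delta^i\left\lfloor\frac{\gamma^i(t)-z^i}{\delta^i}+U\right\rfloor .$$
This schedule lies between $z$ and $z_0$ and has at most $pq+1\le k$ values. It thus defines a $k$-path to $(y,z)$ with the same starting point. Moreover, $\mathbb E\gamma_U(t)=\gamma(t)$ and $|\gamma_U(t)-\gamma(t)|_\infty\le1/q$. By Taylor's formula,
$$\mathbb Ef_0(t|\gamma_U(t))\ge f_0(t|\gamma(t))-\bar c\,q^{-\min\{s,2\}}.$$
Integrating over $(y_0,y]$ gives $H_\infty-H_k\lesssim q^{-\min\{s,2\}}$, and (1.3) concludes.

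*Lower bound.* Use (3.1) with $Z$ uniform. Since $H_\infty\ge H_k$ everywhere, Lemma 2 gives
$$\theta_\infty-\theta_k\ge8^{-p-1}\epsilon\{g_\infty(w)-G_k(w)\}.\tag{A.2}$$

For $s\le2$, take $\ell=4(k+2)$ columns, $K=8\ell$, and $\ell$ bands of one cell each, arranged as in Section 3.2. Let $w$ be the sum of the $\ell$ bumps on the products of the $a$-th column and the $a$-th band. Then $g_\infty(w)\ge1/8$. Each value of a schedule meets at most one bump, so $G_k(w)\le(k+2)/(4\ell)=1/16$. The process belongs to $\Pi^s$ when $\epsilon=cK^{-s}$, and (A.2) gives the claim.

For $s>2$, take $\epsilon$ to be a small constant and
$$w(y,z):=\psi(4y-1)\{1-(y+z^1-3/4)^2\}.$$
Step approximations of $\gamma(t)=(3/4-t)(1,\dots,1)$ on $[1/4,1/2]$ show that $g_\infty(w)=\int\psi(4t-1)\,dt$. Fix an interval $I$ of positive length on which $\psi(4t-1)\ge1/2$. A schedule with at most $k+2$ values is constant on at most $k+2$ subintervals $I_j$ that partition $I$. Hence
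$$\int_I(t+\gamma^1(t)-3/4)^2\,dt\ge\sum_j\frac{|I_j|^3}{12}\ge\frac{|I|^3}{12(k+2)^2}.$$
Thus $g_\infty(w)-G_k(w)\ge c(k+2)^{-2}$, and (A.2) again gives the claim. ∎
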